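# A Polynomial-Time $(1.7k+2.3)$-Competitive Algorithm for the $k$-Canadian Traveller Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-Canadian Traveller Problem ($k$-CTP) is a basic model of navigation with an unreliable map. A traveller must cross a known weighted graph in which up to $k$ edges are blocked, and sees a blockage only on reaching it. The best deterministic competitive ratio is $2k+1$. It has remained open whether a randomized polynomial-time algorithm can lower the leading constant $2$ on general graphs. We show that it can. Combining optimistic shortest-path planning with a random choice of destinations, we design an algorithm, `Z-Backtrack`, with competitive ratio $1.7k+2.3$. Its leading constant is also slightly below $1+\sqrt2/2$, the best previously known, which requires pseudo-polynomial time. If the optimal distance is known in advance, the ratio improves to $1.5(k+1)$. The optimal leading constant, which is at least $1$, remains undetermined.

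## I. Introduction

The Canadian Traveller Problem was introduced to study route planning when the map may be wrong [1], [2]. In the $k$-CTP, a traveller knows a road network and wants to go from $s$ to $t$. Up to $k$ roads are closed, and a closure is seen only from an end of the road. The distance walked is compared with the length of the shortest open route.

The deterministic problem is solved. Westphal's `Backtrack` algorithm optimistically tries the shortest route not known to be blocked, and returns to $s$ after each failure. Its ratio is $2k+1$, which no deterministic algorithm can improve [3]. The same paper proves a lower bound of $k+1$ for randomized algorithms.

Much less is known about randomized algorithms on general graphs. Demaine, Huang, Liao and Sadakane [4] improve on $2k+1$ by an $o(1)$ factor in polynomial time. They also obtain $(1+\sqrt2/2)k+O(1)$ in pseudo-polynomial time. These results leave open whether any polynomial-time algorithm has ratio $(2-\epsilon)k+O(1)$ for a fixed $\epsilon>0$.

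Our approach resembles the graph bandit algorithm of Zhang, Johansson and Li [5]. Their agent picks a destination, reaches it by an optimistic shortest path, and stays until it has learned enough to justify the journey. They mention the Canadian Traveller Problem as a possible extension but do not study it. From their viewpoint, `Backtrack` leaves too early, since it pays a whole round trip for each blocked edge. Our traveller stays near its destination to find a second blocked edge whenever the map guarantees that this is cheap.

*Contributions.* We give a polynomial-time algorithm with ratio $1.7k+2.3$ on every undirected graph (Theorem 1). It does not need to know $k$. It has two main ingredients.

**i)** We plan in a ball around $t$, called the zone. If the traveller is stopped at an edge of the zone that is not a bridge of it, a short detour reaches either $t$ or a second blocked edge (Lemma 1).

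**ii)** We choose destinations by a random descent in the tree of bridges. This tree changes as blockages are found. We show that each expensive trip ending at a bridge is still matched, in expectation, by another blocked edge that no trip meets (Lemma 6).

We also obtain ratio $1.5(k+1)$ when the optimal distance is known (Theorem 2). The full proofs are in Appendices A and B.

### A. Related work

**Randomized $k$-CTP.** The ratio $k+1$ is attained on graphs made of internally disjoint $s$–$t$ paths [6], [7]. Memoryless randomized strategies cannot beat $2k+O(1)$ [8]. Our algorithm has memory in the form of a stack. The closest work is [4], which randomizes over the branches of a tree rooted at $t$ and handles general graphs through a representation of near-shortest paths. We also randomize over a tree, but ours consists of bridges of the zone and has at most $|V|$ nodes. A summary of the known bounds appears in [9].

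**Special graph classes.** Better deterministic ratios are known for unit-weighted outerplanar graphs [10] and unit-weighted solid grids [11]. We make no assumption on the graph or its lengths.

**Other related work.** We share with [5] the organization of travel into episodes with a destination. None of its theorems is needed. Random depth-first search on a fixed tree is classical in search games [12]. Randomly shifted geometric thresholds come from the cow-path problem [13]. Lemma 1(b) uses the standard form of a replacement path in an undirected graph [14].

*Notation:* $d_H(x,x')$ is the distance in a weighted graph $H$. We write $H-F$ for $H$ without the edges in $F$. A bridge is an edge that lies on no cycle.

## II. Problem formulation

The traveller knows an undirected graph $G=(V,E)$ with positive rational lengths $w$, and two vertices $s\ne t$. A hidden set $B\subseteq E$ of at most $k$ edges is blocked. This set is fixed before the traveller makes any random choice, and
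$$\mathrm{OPT}:=d_{G-B}(s,t)<\infty .$$
The traveller learns whether an edge is blocked on visiting one of its ends. An algorithm is $c$-competitive if its expected total distance is at most $c\cdot\mathrm{OPT}$ on every instance.

The *map* $H$ is initially $G$. To *try* a walk of $H$ means to follow it until it ends or its next edge is blocked. In the second case that edge is *recorded*, meaning deleted from $H$. Our algorithms ignore blocked edges that they only see in passing, and they stop as soon as they reach $t$. Thus $G-B\subseteq H$ at all times. A *backtrack step* tries a shortest $s$–$t$ path of $H$ and, on failure, retraces it to $s$.

For the analysis, define the *level* of a blocked edge $e=xx'$ by
$$y(e):=\min\{d_{G-B}(s,x),\,d_{G-B}(s,x')\}.$$
The level depends only on the instance.

Suppose that trying a path to $t$ records $e$, and that the unwalked part of the path has length $\tau$. Both ends of $e$ lie on that part. Hence, just before $e$ is deleted,
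$$d_H(s,t)\le y(e)+\tau. \tag{1}$$

## III. Offline Planning

This section describes what the traveller computes from its current map. Fix a length bound $L$ and a radius $0<\rho\le L/4$, and put $Y:=L-\rho$.

The *depth* of a vertex is $\delta(v):=d_H(v,t)$. The *zone* $Z$ consists of the vertices of depth at most $\rho$ and the edges $xx'$ of $H$ with
$$\delta(x)+w(xx')+\delta(x')\le 2\rho .$$
By the triangle inequality, both ends of such an edge have depth at most $\rho$.

**Lemma 1.**
(a) Every path of $H$ that ends at $t$ and has length at most $\rho$ lies in $Z$. In particular, $Z$ is connected. Recording edges can only shrink $Z$.
(b) Let $e$ be the first edge of a shortest path from $x\in Z$ to $t$. If $e$ is not a bridge of $Z$, then $d_{Z-e}(x,t)\le2\rho$.

*Proof.* (a) If the path steps from $x$ to $x'$, then $\delta(x)\le\rho$ and $w(xx')+\delta(x')\le\rho$. Depths never decrease.

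(b) Take a shortest-path tree of $Z$ towards $t$ that contains $e$. Since $e$ is not a bridge, another edge $ab$ of $Z$ has $a$ in the subtree of $x$ and $b$ outside it. Follow the tree from $x$ to $a$, cross $ab$, and follow the tree to $t$. This avoids $e$ and has length $\delta(a)-\delta(x)+w(ab)+\delta(b)\le2\rho$. ∎

Contracting the 2-edge-connected components of $Z$ gives a tree whose edges are the bridges. Root it at the component of $t$.

- A *region* is the set of vertices in one component and all its descendants. That component is the *core* of the region. The regions directly below it are its *children*.
- Every region other than $V(Z)$ is joined to the rest of $Z$ by one bridge $b$. We write it as $R(b)$. The *inner* end of $b$ lies in $R(b)$ and the *outer* end does not.
- An edge of $Z$ *belongs* to a region if it has at least one end there. Thus $b$ belongs to $R(b)$.
- The *trunk* $\Gamma(z)$ of a vertex $z\in Z$ is what remains of $Z$ after removing all regions that avoid $z$. It consists of the components and bridges between $z$ and $t$.

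Any two regions are nested or disjoint.

**Lemma 2.**
(a) Every path of $Z$ between two vertices of $\Gamma(z)$ lies in $\Gamma(z)$. So does every cycle of $Z$ that meets $\Gamma(z)$.
(b) When edges are recorded, a bridge $b$ either leaves the zone together with all of $R(b)$, or remains a bridge whose region is the surviving part of $R(b)$. Consequently $\Gamma(z)$ only shrinks while $z$ stays in the zone.

*Proof.* (a) Entering and leaving a region would use its bridge twice.

(b) The new zone is a connected subgraph of the old one and contains $t$. The edge $b$ is the only possible connection between $R(b)$ and the rest. ∎

We regard a region as keeping its identity while it shrinks, possibly to the empty set.

An *approach* to $u$ is a walk of $H$ from $s$ to $u$ whose length, not counting its last edge, is at most $Y$. Let $a(u)$ be the least length of an approach, or $\infty$ if there is none. A vertex $u\in Z$ is a *destination* if
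$$\ell(u):=a(u)+\delta(u)\le L .$$

**Lemma 3.**
(a) The set of destinations only shrinks. Every $x\in Z$ with $d_H(s,x)\le Y$ is a destination, with $a(x)=d_H(s,x)$.
(b) Let $P$ be an $s$–$t$ path of $H$ with length in $[Y,L]$. The first vertex at distance at least $Y$ along $P$ is a destination, and the rest of $P$ lies in $Z$.
(c) If trying a shortest approach or a shortest $s$–$t$ path records $e$, the distance walked is exactly $y(e)$. For an approach, $y(e)\le Y$.

*Proof.* Part (a) follows from the definitions. In (b), the part of $P$ up to that vertex is an approach, and the rest has length at most $\rho$.

For (c), let $\lambda$ be the distance walked. The walked part is open, so $y(e)\le\lambda$. For an approach, also $\lambda\le Y$. If $y(e)<\lambda$, some end of $e$ can be reached in $H$ by a path shorter than $\lambda$. Substituting this path gives a shorter approach or a shorter $s$–$t$ walk, a contradiction. ∎

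**Remark 1.** All these objects are obtained from two runs of Dijkstra's algorithm and one bridge computation.

## IV. Optimistic Travel with Random Destinations

### A. The Algorithm

The basic operation is a trip from $s$ to a destination $u$. The *trail* is the sequence of steps taken since arriving at $u$ that have not been undone.

**Algorithm 1: `Trip`$(u)$**

1. Let $Z_0$ be the current zone. Try a shortest approach to $u$. On failure, retrace it to $s$ and end the trip.
2. Try a shortest path from $u$ to $t$. On failure, let $e$ be the recorded edge and $x$ the current vertex.
3. If $e$ is not a bridge of $Z_0$, try a shortest $x$–$t$ path of $Z_0-e$.
4. Repeat the following, using the updated map. If the current vertex has depth at most $\rho$, try a shortest path from it to $t$. Otherwise undo the last step of the trail, or leave the loop if the trail is empty.
5. Retrace the approach to $s$.

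We distinguish three kinds of trip.

- A trip is *missed* if it records an edge in line 1.
- A trip is *single* if the edge $e$ in line 2 is a bridge of $Z_0$. The vertices walked in line 2 lie in $R(e)$, which leaves the zone, so nothing else is recorded. The trip is *long* if the traveller walked more than $Y$ from $s$ before recording $e$.
- A trip is *multiple* if it records at least two edges.

Any other trip reaches $t$ in lines 1–3. By Lemma 1(b) it costs at most $L+2\rho$.

Trips are grouped into phases. A phase starts with $d_H(s,t)>Y$.

**Algorithm 2: `Phase`$(L,\rho,p)$**

1. Create a stack holding the region $V(Z)$.
2. While $d_H(s,t)\le L$:
   - (a) Pop regions until the top region contains a destination.
   - (b) While the core of the top region contains no destination, *draw* one of its children uniformly among those that contain a destination, and push it.
   - (c) Let $u$ be a destination in the core of the top region with the least $\ell(u)$. Run `Trip`$(u)$.
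   - (d) If this was a long single trip and still $d_H(s,t)\le L$, make one backtrack step with probability $p$.

By Lemma 3(b), a destination exists whenever the loop is entered. Every trip records an edge or reaches $t$, so the phase terminates.

**Algorithm 3: `Z-Backtrack`**

1. Set $r=13/10$ and $p=6/13$.
2. Draw $\xi$ uniformly from $[0,1)$ and set $L=r^{\xi}d_G(s,t)$.
3. Repeat: run `Phase`$(L,(1-1/r)L,p)$ and replace $L$ by $rL$.

Here $\rho=3L/13\le L/4$ and $Y=L/r$. The first phase has $Y<d_G(s,t)$. In each later phase, $Y$ equals the previous value of $L$. Hence every phase starts with $d_H(s,t)>Y$.

### B. Main Theorems

**Theorem 1.** On every instance of the $k$-CTP, the expected distance walked by `Z-Backtrack` is at most
$$(1.7k+2.3)\,\mathrm{OPT}.$$
The algorithm does not use $k$ and can be implemented in polynomial time.

*Proof Sketch:* Consider the first phase with $L\ge\mathrm{OPT}$. Its cost has three main parts.

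First, a blocked edge of level at most $Y$ is charged at most $2y(e)$.

Second, in a multiple trip two edges share the round trip and the detour. Each is charged at most $L+2\rho$.

Third, a long single trip costs up to $2L$. One destination on the optimal path survives throughout the phase. At each draw, the child containing it is as likely as any other eligible child. Once that child is drawn, no later trip meets the edges of level above $Y$ in its siblings. In expectation, each long single trip can therefore be charged to two edges.

This leaves a surplus of $4\rho$ per long single trip, which pays for the backtrack steps. Those steps reduce the charge per edge in the earlier phases, where no open path is short enough. Averaging over $\xi$ gives less than $1.7\,\mathrm{OPT}$ per blocked edge. The details are in Appendix A. ∎

**Remark 2 (Comparison to the state of the art).** Among polynomial-time algorithms, Theorem 1 lowers the leading constant from $2$ to $1.7$. It beats every deterministic algorithm for $k\ge5$. For large $k$ it also improves on the pseudo-polynomial bound of [4], whose leading constant is $1.7071\ldots$

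**Remark 3 (Tightness).** We do not claim that $1.7$ is optimal. Together with [3], Theorem 1 places the optimal leading constant in $[1,1.7]$.

Part of the loss comes from not knowing $\mathrm{OPT}$.

**Theorem 2 (Known length bound).** Given a number $L\ge\mathrm{OPT}$, a randomized polynomial-time algorithm reaches $t$ with expected distance at most $1.5(k+1)L$.

See Appendix B for the proof.

## V. Conclusion and Future Work

Randomization lowers the leading constant of the $k$-CTP on general graphs, and it does so in polynomial time. The traveller shares the cost of a trip between two blockages when the map permits it, and uses random choices to avoid the remaining expensive blockages. The main open question is whether the ratio $(1+o(1))k$ is attainable. Our analysis gives no chance of avoidance to edges that lie on a cycle of the zone between $t$ and the optimal path's destination, so these edges are a natural place to look for a further gain.

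## Appendix A: Proof of Theorem 1

We first analyze one call of `Phase`$(L,\rho,p)$, with $\rho\le L/4$ and $p\le2\rho/L$. Expectations are conditional on the history before the call. Throughout the phase, $d_H(s,t)>Y$. A blocked edge is *low* if $y(e)\le Y$ and *high* otherwise.

### The cost of one trip

**Lemma 4.**
(a) If a nonempty region $R(b)$ is on the stack and $z$ is the outer end of $b$, then $\Gamma(z)$ contains no destination.
(b) Lines 2–4 of `Trip`$(u)$ walk and record only edges of $\Gamma(u)$, taken at the start of the trip. If the trip does not reach $t$, every vertex visited in those lines has left the zone by its end.

*Proof.* (a) When $R(b)$ is pushed, $z$ lies in the core of the previous top region, and that core contains no destination. Any other vertices of $\Gamma(z)$ lie in the trunk of the outer end of that region's bridge. This trunk contains no destination by induction. Afterwards, trunks and the set of destinations only shrink.

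(b) By Lemma 1(a) and the definition of line 3, each path tried in lines 2–4 lies in $Z_0$. It ends at $t$ and, by induction, starts in $\Gamma(u)$. By Lemma 2(a) it stays in $\Gamma(u)$. Finally, line 4 backs out of a vertex, or ends at $u$, only when the depth of that vertex exceeds $\rho$. ∎

**Lemma 5.**
(a) A missed trip or a failed backtrack step that records $e$ costs $2y(e)$. A missed trip records a low edge.
(b) A multiple trip that records $e_1,\dots,e_j$ costs at most
$$\sum_{i=1}^j\min\{L+2\rho,\ 2y(e_i)\},$$
plus at most $\rho$ if it reaches $t$.
(c) Suppose a single trip records $e$, and let $\Delta=L-d_H(s,t)$ at its start. Then $y(e)\le L$, and the trip costs at most $2\min\{L,\ y(e)+\Delta\}$. If $e$ is low, it costs at most $2y(e)$. The trip is long if and only if $e$ is high.

*Proof.* Part (a) is Lemma 3(c).

(b) The walks in lines 1 and 2 have total length $\ell(u)\le L$. The path in line 3 has length at most $2\rho$. Each path in line 4 has length at most $\rho$, including a final successful one. Let $\tau_i$ be the unwalked length when $e_i$ is recorded. Every forward step is undone at most once. Apart from a final successful path, the cost is therefore at most
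$$2L+4\rho+2\rho(j-2)-2\sum_i\tau_i\ \le\ \sum_i\,(L+2\rho-2\tau_i).$$
By (1), $\tau_i\ge Y-y(e_i)$. Since $\rho\le L/4$, we have $L+2\rho\le2Y$. So the $i$th term is also at most $2y(e_i)$.

(c) The traveller walks $\lambda=\ell(u)-\delta(x)$ and returns, so the cost is $2\lambda$. Clearly $y(e)\le\lambda\le L$. By (1) with $\tau=\delta(x)$, also $\lambda\le L-\delta(x)\le y(e)+\Delta$.

Suppose $e$ is low, and let $x'$ be the end that attains its level. By Lemma 3(a), $x'$ is a destination. It lies in $\Gamma(u)$, so by Lemma 4(a) it lies in the core of the top region. Both ends of $e$ have depth at most $\delta(x)$. The choice of $u$ gives
$$\ell(u)\le\ell(x')\le y(e)+\delta(x).$$
Thus $\lambda\le y(e)\le Y$. If instead $e$ is high, then $\lambda\ge y(e)>Y$. ∎

### A phase with $L\ge\mathrm{OPT}$

Let $k_h$ be the number of high edges not recorded before the phase. Let $N$ be the number of long single trips in the phase. Let $M$ be the number of high edges recorded by its multiple trips.

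**Lemma 6.** If $L\ge\mathrm{OPT}$, then $\mathbb E[2N+M]\le k_h$.

*Proof.* Let $P^*$ be a shortest open $s$–$t$ path. It stays in $H$ and has length in $(Y,L]$. By Lemma 3(b), a fixed vertex $u^*$ of $P^*$ is a destination throughout the phase, and the part of $P^*$ after $u^*$ stays in the zone.

Call a region *right* if it contains $u^*$, and *wrong* otherwise. The bridge of a right region lies on $P^*$, so it is open. A right region is never popped. The stack thus consists of right regions followed by zero or more wrong ones.

*Step 1: a balance at each draw.* Call a draw *decisive* if the top region is right when it is made. The core then contains no destination, so exactly one eligible child is right.

Keep two counters $X$ and $S$, initially zero. At a decisive draw, let $n$ be the number of eligible children. Let $h$ be the number of high edges belonging to the wrong eligible children. No edge belongs to two children.

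- If a wrong child is drawn, add to $X$ the number of high edges belonging to it.
- If the right child is drawn, add $h$ to $S$, and call those $h$ edges *spared*.

Given the past, both increments have mean $h/n$. The number of draws is bounded, so
$$\mathbb E X=\mathbb E S. \tag{2}$$

A spared edge has an end in a region disjoint from the right child $R$ just drawn. The region $R$ stays on the stack, and all later draws and chosen destinations lie inside it. By Lemma 2(b), a spared edge never again lies in $\Gamma(z)$ for any $z\in R$. By Lemmas 4(b) and 5(a), no trip records it. It is not spared twice, because every edge spared later has both ends in $R$.

*Step 2: locating the long single trips.* An *excursion* lasts from a decisive draw of a wrong child $W=R(b)$ until $W$ is popped.

Suppose a long single trip to $u$ records $e$. The region $R(e)$ contains $u$, which lies in the core of the top region. So $R(e)$ contains the top region. Also, $R(e)$ is wrong because $e$ is blocked. The trip therefore occurs during an excursion, and $R(e)$ and $W$ are nested.

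If $R(e)\subseteq W$, then $e$ belonged to $W$ when $W$ was drawn, and it was counted in $X$. Otherwise call the trip *exceptional*. If $F$ is the number of exceptional trips, then
$$N\le X+F. \tag{3}$$

*Step 3: exceptional trips.* Fix an excursion. Let $z$ be the outer end of $b$, and let $\Gamma_0$ be the trunk $\Gamma(z)$ at the moment $W$ was drawn. By Lemmas 4(a) and 3(a), every blocked edge of $\Gamma_0$ is high.

We claim that a trip of the excursion that records an edge of $\Gamma_0$ is its last trip. The edge is high, so it is recorded in lines 2–4. These lines start in $W$ and stay in $Z_0$, so the traveller passes the inner end of $b$. Unless the trip reaches $t$, that vertex leaves the zone by Lemma 4(b). Then $W$ becomes empty by Lemma 2(b), which proves the claim.

Now let an exceptional trip record $e$. Its path in line 2 crosses $b$ before reaching $e$. So $e$ lies on a path of the zone from $z$ to $t$, and $e\in\Gamma_0$. By the claim, each excursion has at most one exceptional trip.

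When $W$ was drawn, every bridge in $\Gamma_0$ had a region containing the top region, which was right. All those bridges are open. Hence $e$ was not a bridge then, and by Lemma 2(a) it lay on a cycle of $\Gamma_0$.

Suppose no edge of $\Gamma_0$ was recorded between the draw and the exceptional trip. At the draw, shortest paths from vertices of $\Gamma_0$ to $t$ lay in $\Gamma_0$, by Lemmas 1(a) and 2(a). These paths survive, so the depths in $\Gamma_0$ are unchanged and $\Gamma_0$ is still in the zone. Then $e$ still lies on a cycle of the zone, a contradiction.

So some edge $f\in\Gamma_0$ was recorded in that interval. By the claim, it was recorded by a backtrack step. It is high. It was not spared earlier, by Step 1 and $f\in\Gamma(z)$. It cannot be spared after its deletion. Excursions are disjoint in time, so different exceptional trips give different edges $f$.

*Step 4: counting.* We have found four disjoint sets of high edges:

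- those recorded by long single trips,
- those recorded by multiple trips,
- the spared edges,
- the edges $f$ of Step 3.

Thus $N+M+S+F\le k_h$. By (3) and (2),
$$\mathbb E[2N+M]\le\mathbb E[N+M+X+F]=\mathbb E[N+M+S+F]\le k_h .\qquad∎$$

A long single trip and a backtrack step each cost at most $2L$. The expected number of backtrack steps is at most $p\,\mathbb EN$. Their combined expected cost is therefore at most
$$2L(1+p)\,\mathbb EN\le2(L+2\rho)\,\mathbb EN .$$
Lemma 5 covers all other trips, apart from an extra cost of at most $L+2\rho$ on the trip that reaches $t$. We call this extra cost the *arrival cost*. By Lemma 6,
$$\mathbb E[\text{cost of the phase without the arrival cost}]\le\sum_{e\text{ low}}2y(e)+(L+2\rho)\,k_h , \tag{4}$$
where the sum is over the low edges not recorded before the phase.

### A phase with $L<\mathrm{OPT}$

Put $\theta:=p/(1+p)$, so that $p(1-\theta)=\theta$. Define
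$$\psi(e):=\begin{cases}2\theta\,y(e)+2(1-\theta)L,& y(e)\le L,\\ L+2\rho,& y(e)>L.\end{cases}$$

**Lemma 7.** If $L<\mathrm{OPT}$, the expected cost of the phase, without any arrival cost, is at most
$$2\theta\rho+\mathbb E\sum_{e\text{ recorded in the phase}}\psi(e).$$

*Proof.* If $y(e)\le L$, then $2y(e)\le\psi(e)$. By Lemma 5, the values $\psi(e)$ cover the missed trips, the multiple trips, and the single trips that are not long.

Let $\Delta_i$ be the value of $L-d_H(s,t)$ just before the $i$th long single trip. Let $\Delta_i^+$ be the value of $\max\{0,L-d_H(s,t)\}$ just after it. Set both to zero if there is no such trip. Since $d_H(s,t)$ never decreases and exceeds $Y$,
$$\Delta_1\le\rho,\qquad \Delta_{i+1}\le\Delta_i^+ . \tag{5}$$

If the $i$th long single trip records $e$, then by Lemma 5(c) it costs at most
$$2(1-\theta)L+2\theta\,(y(e)+\Delta_i)=\psi(e)+2\theta\Delta_i .$$

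A backtrack step after this trip tries a path of length $L-\Delta_i^+<\mathrm{OPT}$, so it fails. It records an edge $f$ with $y(f)\le L-\Delta_i^+$. Its cost is
$$2y(f)=\psi(f)-2(1-\theta)(L-y(f))\le\psi(f)-2(1-\theta)\Delta_i^+ .$$
Whenever $\Delta_i^+>0$, this step is taken with conditional probability $p$. Its expected saving is thus at least $2\theta\,\mathbb E\Delta_i^+$.

The expected cost therefore exceeds $\mathbb E\sum\psi(e)$ by at most $2\theta\,\mathbb E\sum_i(\Delta_i-\Delta_i^+)$. By (5), this is at most $2\theta\rho$. ∎

### Summing over the phases

In `Z-Backtrack`, every phase has $p=2\rho/L$, $\theta=6/19$, and $L+2\rho=\beta L$ with $\beta=19/13$.

Fix $\xi$. From now on, $L$ and $Y=L/r$ refer to the first phase with $L\ge\mathrm{OPT}$. The traveller reaches $t$ in this phase at the latest, since $d_H(s,t)\le\mathrm{OPT}$ always. Define
$$\phi(y):=\begin{cases}2\theta y+2(1-\theta)Y,& y\le Y,\\ \beta L,& y>Y.\end{cases}$$

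In (4), each edge is charged at most $\phi(y(e))$. The same holds in an earlier phase, whose length bound is some $L'\le Y$:

- If $y(e)\le L'$, then $\psi(e)\le\phi(y(e))$ directly.
- If $L'<y(e)\le Y$, then $\psi(e)=\beta L'\le2y(e)\le\phi(y(e))$.
- If $y(e)>Y$, then $\psi(e)=\beta L'\le\beta L$.

Each blocked edge is charged in at most one phase. The radii of the earlier phases sum to at most $Y$. The arrival cost is paid once and is at most $\beta L$. Hence
$$\mathbb E[\text{distance}\mid\xi]\le\sum_{e\in B}\phi(y(e))+2\theta Y+\beta L . \tag{6}$$

### Averaging over $\xi$

Scale the lengths so that $\mathrm{OPT}=1$. Then $\log_rL$ is uniform on $[0,1)$, so $Y$ has density $1/(Y\ln r)$ on $[1/r,1)$. The levels $y(e)$ do not depend on $\xi$.

For $y\in[1/r,1]$, integration gives $\mathbb E\,\phi(y)=g(y)/\ln r$, where
$$g(y)=2\theta y\ln\frac1y+2(1-\theta)(1-y)+\beta(ry-1).$$
For $y<1/r$, the mean is at most its value at $1/r$. For $y>1$, it equals its value at $1$.

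The function $g$ is concave, and
$$g'(y)=\frac{12}{19}\ln\frac1y-\frac1{10}.$$
Its maximum is attained at $y=e^{-19/120}$, so
$$\max g=\frac{12}{19}e^{-19/120}-\frac{23}{247}<0.44598<0.44601<1.7\ln1.3 .$$
Thus $\mathbb E\,\phi(y)<1.7$ for every $y$. The remaining terms of (6) have mean
$$\Big(\frac{2\theta}{r}+\beta\Big)\frac{r-1}{\ln r}<2.23 .$$
Since $|B|\le k$, the expected distance is at most $(1.7k+2.3)\,\mathrm{OPT}$.

### Running time

At most $k$ edges are recorded, and every trip or backtrack step except the last records one. The number of phases is $O(1+\log(\mathrm{OPT}/d_G(s,t)))$, which is polynomial in the input length. By Remark 1, all planning takes polynomial time.

Finite precision suffices for $\xi$. Inequality (6) holds for every initial length bound in $[d_G(s,t),\,r\,d_G(s,t))$. With $\mathrm{OPT}=1$, each term of (6) is a bounded function of $\xi$ with at most two jumps and bounded slope, uniformly in $y$. Rounding $r^\xi$ down to $q$ binary digits therefore changes its mean by $O(2^{-q})$. The strict inequalities above absorb this error for an absolute constant $q$. ∎

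## Appendix B: Proof of Theorem 2

Put $\rho=L/4$ and $Y=3L/4$. Make backtrack steps while $d_H(s,t)\le Y$. Each failed step records an edge and costs at most $2Y=1.5L$. A successful step costs at most $Y$.

If $t$ has not been reached, run `Phase`$(L,\rho,0)$. It reaches $t$ because $L\ge\mathrm{OPT}$. In (4), each remaining blocked edge is charged at most $\max\{2Y,\,L+2\rho\}=1.5L$. The arrival cost is also at most $1.5L$. The expected distance is therefore at most $1.5(k+1)L$, and the running time is polynomial as in Appendix A. ∎
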